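\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tu}{\widetilde{u}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Incoherent Feature Matrices for PDE Identification:\\ A Threshold at Order Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for identifying a partial differential equation (PDE) by Lasso assume that the feature matrix is incoherent. The columns of this matrix are monomials in the derivatives of one solution, so they cannot be chosen freely. We ask which equations have a solution with small mutual coherence.

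For quadratic dictionaries, we answer this for every well-posed linear equation with constant coefficients on the circle. The coherence can be made arbitrarily small if and only if the equation is of order at most one, or its dissipation is of order two or four. With frequencies up to $K$, the smallest coherence decays polynomially in $K$ at order two and exactly like $(\log K)^{-1/2}$ at order four. The same threshold holds for bounded solutions of semilinear parabolic equations that conserve the mean. At orders two and four, one initial condition makes any given monomial dictionary nearly orthogonal for a whole class of unknown equations. This gives exact support recovery by Lasso from one trajectory, with incoherence proved rather than assumed. We use columns of unit Euclidean norm, and show that the hypothesis of the original IDENT recovery theorem, which uses the maximum norm, holds for no data.
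\end{abstract}

\section{Introduction}

Sparse regression is a standard way to find a differential equation from observations of its solution \cite{BPK,Rudy,Schaeffer}. Its theory comes from compressive sensing, where the matrix can be designed to have nearly orthogonal columns. In PDE identification, one chooses at most the initial condition, and the equation determines the rest of the matrix.

Let $u$ solve $u_t=\mathcal F(u,u_x,u_{xx},\dots)$ on a fixed time interval. The IDENT method of Kang, Liao and Liu \cite{IDENT} evaluates the features
\begin{equation}\label{E:ten}
1,\ u,\ u^2,\ u_x,\ u_x^2,\ uu_x,\ u_{xx},\ u_{xx}^2,\ uu_{xx},\ u_xu_{xx}
\end{equation}
on a space-time grid and regresses $u_t$ on them. Its recovery theorem, also discussed in the review \cite{Review}, requires these columns to have small mutual coherence. Our objective is to determine when \emph{some} solution meets this requirement.

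Several works are related to this question. In \cite{HSHKM}, He et al.\ proved signed-support recovery from one noisy trajectory, for quadratic dictionaries of any order, with an incoherence condition as a hypothesis. In \cite{STW}, Schaeffer et al.\ obtained guarantees for systems of ordinary differential equations by using many random initial states and a Legendre basis. Examples where Lasso selects wrong terms from noise-free data appear in \cite{DDP,TBK}, and feature correlations for different equations are compared numerically in \cite{SIDENT}. Linear independence of the features, which is weaker than incoherence, is studied in \cite{BHOT,HZZ,SBBK}. In particular, Boull\'e et al.\ \cite{BHOT} showed that it holds either for no input or for almost every Gaussian input. The closest idea to ours is in \cite{TPA}, where Thaler et al.\ numerically optimized a spline initial condition to reduce collinearity. We know of no earlier result that constructs a trajectory with arbitrarily small coherence for such dictionaries, or that rules one out.

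In this paper, we show that the answer depends on the order of the equation. Incoherence requires different features to be carried by different scales. Strong dissipation removes the fine scales too quickly, and then $u_x^2$ cannot be separated from $uu_{xx}$. Dispersion without dissipation prevents concentration, and then $u^2$ cannot be separated from $1$. Our contributions are:
\begin{enumerate}
\item classifying the linear equations that have arbitrarily incoherent solutions, with the sharp rate at the critical order four;
\item constructing, for any monomial dictionary, one initial condition that gives incoherence and exact Lasso recovery for a class of nonlinear parabolic equations of order two or four;
\item proving lower bounds on the coherence for nonlinear parabolic equations of order six or more, and for the KdV equation;
\item showing that the hypothesis of \cite[Theorem 1]{IDENT} is never satisfied.
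\end{enumerate}

Section \ref{sec:main} gives the set-up, the main theorems and the consequence for Lasso. Incoherent solutions are constructed in Section \ref{sec:construct}, and the obstructions are in Section \ref{sec:obstruct}. Section \ref{sec:conclude} concludes the paper, and a bilinear estimate is proved in Appendix \ref{A:bilinear}.

\section{Coherence of the feature matrix along a solution}\label{sec:main}

We fix notations in Section \ref{ssec:notation} and formulate the problem in Section \ref{ssec:setup}. The main theorems are stated in Section \ref{ssec:theorems} and applied in Section \ref{ssec:lasso}.

\subsection{Notations}\label{ssec:notation}

Solutions are real and smooth on $\TT\times[0,T]$, where $\TT=\mathbb R/2\pi\mathbb Z$ and $T>0$ is fixed. We write $\partial=\partial_x$, and $\av f$ for the mean of $f$ over $\TT$. The spatial norms and the space-time inner product are
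\[
|f|_p=(\av|f|^p)^{1/p},\qquad \langle f,g\rangle=\int_0^T\av(fg)\,dt,\qquad \|f\|=\langle f,f\rangle^{1/2}.
\]
Vectors are in bold, with the usual norms $\|\cdot\|_p$. The letters $c,C$ denote positive constants, and $X\asymp Y$ means $cY\le X\le CY$.

The pairwise coherence of nonzero $f,g$ is $|\langle f,g\rangle|/(\|f\|\|g\|)$. Perturbing $f$ and $g$ with relative error $\eta<1$ changes it by at most $4\eta$.

\subsection{The set-up of the problem}\label{ssec:setup}

A \emph{monomial} is an expression $F(u)=\prod_{i=1}^d\partial^{k_i}u$. Its \emph{degree} is $d$ and its \emph{weight} is $\sum_ik_i$; the empty product is $1$. A \emph{dictionary} $\calD$ is a finite set of distinct monomials. Let $\calD_r$ consist of all monomials of degree at most two in $u,\dots,\partial^ru$. Thus $\calD_2$ is \eqref{E:ten}, and the $\calD_r$ are the dictionaries of \cite{HSHKM}. The mutual coherence \cite{DH} along $u$ is
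\[
\mu(u;\calD)=\max_{F\ne F'\in\calD}\frac{|\langle F(u),F'(u)\rangle|}{\|F(u)\|\,\|F'(u)\|},
\]
and we set $\mu=1$ if a feature vanishes identically. It does not change when $u$ is multiplied by a nonzero constant.

Let $\hF$ be the empirical feature matrix on a uniform grid, with columns $\hF[j]$. If no feature vanishes and the approximate derivatives converge uniformly under grid refinement, then its mutual coherence $\mu(\hF)$ converges to $\mu(u;\calD)$.

In \cite{IDENT}, each column is divided by its maximum norm. For an equation with $s\ge1$ terms, Theorem 1 there assumes that $\mu=\mu(\hF)$ satisfies
\begin{equation}\label{E:identcond}
\mu(s-1)<1\quad\text{and}\quad\frac{\mu s}{1-\mu(s-1)}<\frac{w_{\min}}{w_{\max}}.
\end{equation}
Here $w_{\min}$ and $w_{\max}$ are the extreme values of $w_j=\|\hF[j]\|_\infty/\|\hF[j]\|_2$, up to a common factor.

\begin{proposition}\label{P:never}
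If the dictionary contains $1$ and $u^2$, then no data satisfy \eqref{E:identcond}.
\end{proposition}

\begin{proof}
Let $\hF$ have $N$ rows, and let $\mathbf f\ge0$ be the column of $u^2$. Its coherence with the constant column gives
\[
\mu\ge\frac{\|\mathbf f\|_1}{\sqrt N\|\mathbf f\|_2}\ge\frac{1/\sqrt N}{\|\mathbf f\|_\infty/\|\mathbf f\|_2}\ge\frac{w_{\min}}{w_{\max}}.
\]
On the other hand, \eqref{E:identcond} implies $\mu<w_{\min}/w_{\max}$.
\end{proof}

Dividing by Euclidean norms instead replaces $w_{\min}/w_{\max}$ by $1$. Then \eqref{E:identcond} becomes the classical condition $\mu<1/(2s-1)$ of \cite{Fuchs,Tropp}, and the problem is to find how small $\mu$ can be.

\subsection{A threshold at order four}\label{ssec:theorems}

We first consider linear equations with real constant coefficients,
\begin{equation}\label{E:linear}
u_t=\sum_{j\ge0}a_j\partial^ju,\qquad P(k):=\sum_{j\ge0}a_j(\mathrm ik)^j=-\gamma(k)+\mathrm i\omega(k),
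\end{equation}
where the sums are finite and $\gamma,\omega$ are real polynomials. The \emph{dissipation order} $m$ is the degree of $\gamma$, and the \emph{dispersion order} $n$ is the degree of $\omega$. The zero polynomial is given degree $0$. We assume well-posedness: if $m>0$, the leading coefficient of $\gamma$ is positive. Note that $m$ is even, and $n$ is odd or zero.

\begin{theorem}\label{T:linear}
Fix $r\ge2$, $T>0$ and an equation \eqref{E:linear}. For $K\ge2$, let $\mu_K$ be the infimum of $\mu(u;\calD_r)$ over solutions whose initial condition is a trigonometric polynomial of degree at most $K$. Then, with constants independent of $K$,
\begin{enumerate}
\item[1)] if $m=0$ and $n\le1$, then $\mu_K\to0$ as $K\to\infty$;
\item[2)] if $m=2$, then $cK^{-1/2}\le\mu_K\le CK^{-1/(10r+30)}$;
\item[3)] if $m=4$, then $\mu_K\asymp(\log K)^{-1/2}$;
\item[4)] if $m\ge6$, then $\mu(u;\calD_r)\ge c$ for every solution;
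\item[5)] if $m=0$ and $n\ge3$, then $\mu(u;\calD_r)\ge c$ for every solution. For $u_t=a_1u_x+a_3u_{xxx}$,
\begin{equation}\label{E:airy}
\mu(u;\calD_r)\ge\Big(3+\frac{2\pi}{3|a_3|T}\Big)^{-1/2}.
\end{equation}
\end{enumerate}
\end{theorem}

Thus coherence $\varepsilon$ needs a bandwidth polynomial in $1/\varepsilon$ at order two, and a bandwidth $\exp(\Theta(\varepsilon^{-2}))$ at order four. The right-hand side of \eqref{E:airy} is at least $1/3$ once $|a_3|T\ge\pi/9$. In that case $\mu<1/(2s-1)$ fails for every solution and every $s\ge2$.

We next consider nonlinear equations. For even $m\ge2$ and $R\ge1$, let $\calE_m(R)$ be the class of equations
\begin{equation}\label{E:semi}
u_t=-\nu(-\partial^2)^{m/2}u+G(u,\partial u,\dots,\partial^{m-1}u),\qquad 1/R\le\nu\le R,
\end{equation}
where $G$ is a polynomial with $G(0)=0$ whose degree and coefficients are bounded by $R$.

\begin{theorem}\label{T:semi}
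Fix $T>0$ and $R\ge1$.
\begin{enumerate}
\item[1)] Let $m\in\{2,4\}$. For every dictionary $\calD$ and every $\varepsilon>0$, there are a smooth odd function $u_0$ and $\delta_0>0$ with the following property. For every equation in $\calE_m(R)$ and every $0<\delta<\delta_0$, the solution with initial condition $\delta u_0$ exists on $[0,T]$ and satisfies $\mu(u;\calD)<\varepsilon$.
\item[2)] Let $m\ge6$. There is $c=c(m,R,T)>0$ such that $\mu(u;\calD)\ge c$ whenever $\calD\supseteq\calD_2$ and $u$ solves an equation in $\calE_m(R)$, has constant mean, and satisfies $|\partial^ju|\le R$ for $0\le j<m$.
\end{enumerate}
\end{theorem}

The solutions in 1) satisfy the bounds on $\partial^ju$ in 2) when $\delta$ is small. For equations that conserve the mean, the two parts therefore give an exact threshold within one class of solutions. Part 1) covers the viscous Burgers, Fisher, Allen--Cahn, Kuramoto--Sivashinsky and Cahn--Hilliard equations. Part 2) covers the phase-field crystal equation. If the equation preserves oddness, the solutions in 1) also satisfy zero Dirichlet conditions on $[0,\pi]$.

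\subsection{Recovery by Lasso from one designed trajectory}\label{ssec:lasso}

Let $\ba$ be the true coefficient vector, $\widehat\bb$ the vector of approximate time derivatives, and $A$ the matrix $\hF$ with columns normalized in $\|\cdot\|_2$. Put
\[
y_j=a_j\|\hF[j]\|_2,\qquad y_{\min}=\min_{a_j\ne0}|y_j|,\qquad \be=\widehat\bb-A\by .
\]
The quotient $\|\be\|_2/y_{\min}$ is the noise-to-signal ratio (NSR) of \cite{IDENT}.

\begin{corollary}\label{C:lasso}
Let $m\in\{2,4\}$, and take $\delta u_0$ from Theorem \ref{T:semi} with $\varepsilon=1/(4|\calD|)$. Consider any equation in $\calE_m(R)$ spanned by $\calD$. Suppose that the approximations of $u_t$ and of the features converge uniformly under grid refinement. Then the NSR tends to zero. On every sufficiently fine grid, and for every $\beta$ with $2\|\be\|_2<\beta<y_{\min}/2$, the minimizer of
\[
\tfrac12\|\widehat\bb-A\bz\|_2^2+\beta\|\bz\|_1
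\]
is unique and has the same support and signs as $\ba$.
\end{corollary}

\begin{proof}
Convergence of Riemann sums shows that the NSR tends to zero, and that $\mu(\hF)\le1/(4|\calD|)$ on fine grids. The rest is the argument of \cite{Fuchs,Tropp}. The matrix $A^TA$ is strictly diagonally dominant, so the minimizer is unique. Let $S$ be the support of $\ba$, and define $\bz$, supported on $S$, by
\[
\bz_S=\by_S+(A_S^TA_S)^{-1}(A_S^T\be-\beta\sgn\by_S).
\]
Then $\|\bz-\by\|_\infty\le\frac43(\|\be\|_2+\beta)<2\beta<y_{\min}$, so $\sgn\bz=\sgn\by$. We have $A_S^T(\widehat\bb-A\bz)=\beta\sgn\bz_S$, and $|A[j]^T(\widehat\bb-A\bz)|\le\|\be\|_2+\beta/2<\beta$ for $j\notin S$. These are the optimality conditions.
\end{proof}

The same Gram matrix bound verifies, for the normalized features, the minimal eigenvalue and mutual incoherence conditions that are assumed in \cite{HSHKM}.

\section{Lacunary series and incoherent solutions}\label{sec:construct}

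We compute feature norms for lacunary series in Section \ref{ssec:lacunary}. Explicit data for quadratic dictionaries are given in Section \ref{ssec:quadratic}. General dictionaries are treated in Sections \ref{ssec:order} and \ref{ssec:packets}.

\subsection{Products of lacunary series}\label{ssec:lacunary}

The following is a form of the classical moment estimates for lacunary series \cite{ZygBook}.

\begin{lemma}\label{L:lac}
Let $q\ge2d+1$ be an integer. For $1\le i\le d$, let $f_i=\sum_\lambda c_{i\lambda}\cos(\lambda x+\theta_\lambda+\phi_i)$ be a finite sum over $\lambda\in\{1,q,q^2,\dots\}$, with $c_{i\lambda}\ge0$. Then
\[
4^{-d}\prod_i\sum_\lambda c_{i\lambda}^2\ \le\ |f_1\cdots f_d|_2^2\ \le\ d!\prod_i\sum_\lambda c_{i\lambda}^2 .
\]
\end{lemma}

\begin{proof}
Write $f_i=\operatorname{Re}Z_i$, where $Z_i=\sum_\lambda c_{i\lambda}e^{\mathrm i(\lambda x+\theta_\lambda+\phi_i)}$. A relation $\sum n_\lambda\lambda=0$ with integers $|n_\lambda|<q$ is trivial. Hence each Fourier coefficient of $Z=Z_1\cdots Z_d$ is a sum of at most $d!$ terms with the same argument. So $|Z|_2^2$ lies between $1$ and $d!$ times $\prod_i\sum_\lambda c_{i\lambda}^2$. The upper bound follows from $|f_i|\le|Z_i|$. In the expansion of $\prod_i(Z_i+\overline{Z_i})/2$, the term $2^{-d}Z$ shares no frequency with the others, which gives the lower bound.
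\end{proof}

Under \eqref{E:linear}, $\sin\lambda x$ evolves to $e^{-\gamma(\lambda)t}\sin(\lambda x+\omega(\lambda)t)$. Lemma \ref{L:lac} therefore applies at each time to derivatives of lacunary solutions, whatever the dispersion. If $m>0$, then $c|k|^m-C\le\gamma(k)\le C|k|^m$ for integers $k\ne0$, so
\begin{equation}\label{E:life}
\int_0^Te^{-2t(\gamma(\lambda_1)+\dots+\gamma(\lambda_d))}\,dt\asymp(\max_i\lambda_i)^{-m}.
\end{equation}
We also use an identity that holds for every smooth periodic $v$, by integration by parts:
\begin{equation}\label{E:ibp}
\langle v_x^2,vv_{xx}\rangle=-\tfrac13\|v_x^2\|^2 .
\end{equation}

\subsection{Explicit data for quadratic dictionaries}\label{ssec:quadratic}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T:linear}, 2) and 3)]
Let $h=m/2\in\{1,2\}$. For an integer $J\ge1$, put $\Lambda=5^{bJ}$, where the integer $b\ge1$ is chosen below. For $s\in\frac12\mathbb Z\cap[-2,r]$, let $U_s$ be the solution with
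\[
U_s(x,0)=\Lambda^{-s^2}\sum_{i=0}^{J-1}5^{-is}\sin(5^i\lambda_sx),\qquad\lambda_s=\Lambda^{2s+5},
\]
and let $u=\sum_sU_s$. The frequencies are distinct powers of $5$, and are at most $\Lambda^{2r+6}$. Constants in this proof do not depend on $J$, and until $b$ is fixed they do not depend on $b$.

Lemma \ref{L:lac} and \eqref{E:life} give, up to factors between $C^{-J}$ and $C^J$,
\begin{align*}
\|\partial^jU_s\|&\approx\Lambda^{5(j-h)}\,\Lambda^{-s^2+2(j-h)s},\\
\|\partial^jU_s\,\partial^kU_{s'}\|&\approx\Lambda^{5(j+k-h)}\,\Lambda^{-s^2-s'^2+2js+2ks'-2h\max(s,s')}.
\end{align*}
Over real arguments, the first exponent is largest at $s=j-h$. For $j\ge k$, the second is largest at
\begin{equation}\label{E:argmax}
(s,s')=(j-h,\,k)\ \text{ if } j-k\ge h,\qquad s=s'=\tfrac12(j+k-h)\ \text{ if } j-k\le h .
\end{equation}
These points belong to our index set. Each exponent remains concave when the squared norm of its argument is added. Hence it drops from its maximum by at least the squared distance to the maximizer, which is at least $1/4$ at every other index.

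Expand each nonconstant feature in the blocks $U_s$, and call the maximizing term its \emph{principal part}. The feature differs from its principal part with relative error at most $C^J\Lambda^{-1/4}$.

We now compare principal parts. A signed sum of at most four powers of $5$ vanishes only if its terms cancel in pairs. So a product of at most four differentiated blocks has mean zero unless each block occurs an even number of times. This leaves three cases in which principal parts of distinct features need not be orthogonal.

(i) Two quadratic features have indices $(s,s)$ and $(p,p)$, with $s<p$. The pointwise bound $|\partial^jU_s|\le C^J\Lambda^{-s^2}\lambda_s^je^{-c\lambda_s^mt}$ and the norms above show that the coherence is at most $C^J(\lambda_s/\lambda_p)^h\le C^J/\Lambda$.

(ii) One feature is $1$ and the other has index $(p,p)$. The same bound gives coherence at most $C^J\lambda_p^{-h}\le C^J/\Lambda$.

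(iii) Two quadratic features have the same index $(s,s')$. By \eqref{E:argmax}, the index determines $j+k$, and it determines $(j,k)$ if $s>s'$. If $s=s'$, then $0\le j-k\le h$, and the parity of $j-k$ is determined. So this case occurs only for $h=2$, and the features are $v_x^2$ and $vv_{xx}$ with $v=\partial^su$. The function $V=\partial^sU_s$ has $J$ modes with a common initial amplitude $a$. By Lemma \ref{L:lac} and \eqref{E:life},
\[
\|V_x^2\|^2\asymp a^4\sum_{i,i'}5^{2i+2i'-4\max(i,i')}\asymp a^4J,\qquad
\|VV_{xx}\|^2\asymp a^4\sum_{i,i'}5^{4i-4\max(i,i')}\asymp a^4J^2 .
\]
By \eqref{E:ibp}, the coherence of these principal parts is at most $CJ^{-1/2}$.

Fix $b$ so large that all the factors $C^J$ above are at most $\Lambda^{1/20}$. Then $\mu(u;\calD_r)\le C\Lambda^{-1/5}$ for $m=2$, and $\mu(u;\calD_r)\le CJ^{-1/2}$ for $m=4$. For large $K$, take the largest $J$ with $\Lambda^{2r+6}\le K$. For the remaining $K$, use $\mu_K\le1$.
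\end{proof}

\subsection{An ordering of the monomials}\label{ssec:order}

For a general dictionary, we give each feature its own region of space. We cannot make one feature large and all the others small there, since \eqref{E:ibp} gives $\|u_x^2\|\le3\|uu_{xx}\|$. It is enough to do this for the \emph{earlier} features in a suitable order.

Let $\alpha_k(F)$ be the number of factors $\partial^ku$ in $F$. We order the nonconstant monomials by degree, then by weight, and then lexicographically by $(\alpha_0,\alpha_1,\dots)$. We write $\prec$ for this order; for example, $u_x^2\prec uu_{xx}$.

Fix an integer $q\ge2$. A \emph{spectrum} is a nonzero, finitely supported function $\sigma\ge0$ on $\{1,q,q^2,\dots\}$. For $F=\prod_{i=1}^d\partial^{k_i}u$, define
\[
N_\sigma(F)=\sum_{\lambda_1,\dots,\lambda_d}(\max_i\lambda_i)^{-m}\prod_{i=1}^d\sigma(\lambda_i)\lambda_i^{2k_i}.
\]

\begin{lemma}\label{L:order}
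Let $m\in\{0,2,4\}$ and $\eta>0$. Given a nonconstant monomial $F$ and finitely many $F'\prec F$, there is a spectrum $\sigma$ such that $N_\sigma(F)\ge1/\eta$ and $N_\sigma(F')\le\eta N_\sigma(F)$ for all these $F'$.
\end{lemma}

\begin{proof}
Let $F$ have degree $d$ and weight $W$. Multiplying all frequencies by a power $M$ of $q$ multiplies $N_\sigma(F)$ by $M^{2W-m}$. Multiplying $\sigma$ by $B$ multiplies $N_\sigma(F)$ by $B^d$. Taking first $M$ and then $B$ large handles the $F'$ of the same degree and lower weight, the $F'$ of lower degree, and the condition $N_\sigma(F)\ge1/\eta$.

Neither operation changes the ratios for monomials of degree $d$ and weight $W$. It remains to make $N_\sigma(F')/N_\sigma(F)$ small for all $F'\prec F$ in this finite class. We use induction on $W$. If $W\le1$, the class has only one member.

Suppose $W=2$ and $m=4$. The only pair is $F'=u^{d-2}u_x^2\prec F=u^{d-1}u_{xx}$. Let $\sigma$ be the indicator of $J$ consecutive powers of $q$. The terms in which $u_{xx}$ has the largest frequency give $N_\sigma(F)\ge J^d/d$. On the other hand,
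\[
N_\sigma(F')\le J^{d-2}\sum_{0\le i,i'<J}q^{-2|i-i'|}\le2J^{d-1}.
\]
A large $J$ suffices.

In all other cases $W\ge2$ and $2W>m$. Obtain $F^\downarrow$ from $F$ by deleting the factors $u$ and removing one derivative from each remaining factor. It is nonconstant and has weight less than $W$. By induction, there is a spectrum $\sigma$ for $F^\downarrow$ with ratios at most $\eta/2$. For $B>0$ and a power $M>1$ of $q$, define
\[
\sigma'(1)=B,\qquad\sigma'(M\lambda)=\lambda^{-2}\sigma(\lambda),\qquad\sigma'=0\text{ elsewhere}.
\]
Let $H$ be any monomial in the class of $F$, and consider $M^{m-2W}N_{\sigma'}(H)$ as $M\to\infty$. The term with all frequencies equal to $1$ is $O(M^{m-2W})$. Every other term that gives frequency $1$ to a differentiated factor is $O(M^{-2})$. The remaining terms do not depend on $M$. Hence the limit is a polynomial $p_H(B)$ with leading term
\[
B^{\alpha_0(H)}N_\sigma(H^\downarrow).
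\]

Let $F'\prec F$ be in the class. If $\alpha_0(F')<\alpha_0(F)$, then $p_{F'}(B)/p_F(B)\to0$ as $B\to\infty$. If $\alpha_0(F')=\alpha_0(F)$, then $(F')^\downarrow\prec F^\downarrow$ have equal degree and weight, so the ratio tends to at most $\eta/2$. Choosing $B$ and then $M$ large completes the induction.
\end{proof}

\subsection{Wave packets and nonlinear equations}\label{ssec:packets}

\begin{proof}[Proof of Theorem \ref{T:semi}, 1)]
Let $F_1\prec\dots\prec F_N$ be the nonconstant members of $\calD$, with degrees $d_j$ and weights $W_j$. Put $q=2\max_jd_j+1$.

\textbf{The first step} is to choose $N$ wave packets. Fix a nonzero smooth $\rho\ge0$ supported in $(0,1)$, and disjoint intervals $[x_i,x_i+\ell_0]\subset(0,\pi)$, $1\le i\le N$. For $0<\ell_i\le\ell_0$ and spectra $\sigma_i$, put
\[
\rho_i(x)=\rho\Big(\frac{|x|-x_i}{\ell_i}\Big)\quad(|x|\le\pi),\qquad
g_i(y,\tau)=\sum_\lambda\sqrt{\sigma_i(\lambda)}\,e^{-\lambda^m\tau}\sin\lambda y .
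\]
Define $\Phi^i_j=\rho_i(x)^{d_j}F_j(g_i)(y,\tau)$, with derivatives taken in $y$. We regard it as an element of $L^2(\TT^2\times(0,\infty))$, with normalized measure on $\TT^2$ and norm $\|\cdot\|_*$. By Lemma \ref{L:lac},
\[
\|\Phi_j^i\|_*^2\asymp\ell_iN_{\sigma_i}(F_j),
\]
with constants depending only on $\rho$ and $\calD$.

Given a small $\eta>0$, we choose $(\sigma_i,\ell_i)$ successively so that
\[
\|\Phi_i^i\|_*\ge H_i:=1+\eta^{-1}\sum_{l<i}\|\Phi_i^l\|_*,\qquad\|\Phi_j^i\|_*\le\eta\quad(j<i).
\]
To do so, apply Lemma \ref{L:order} to $F_i$ with a sufficiently small parameter, and set $\ell_i=CH_i^2/N_{\sigma_i}(F_i)$.

In the direct sum of $N$ copies of the space, $\Phi_j=(\Phi_j^1,\dots,\Phi_j^N)$ differs from its $j$th component with relative error at most $N\eta$. So the $\Phi_j$ have mutual coherence at most $4N\eta$. We take $4N\eta<\varepsilon/4$, and the packets are now fixed.

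\textbf{The second step} is to realize these inner products by a linear solution, using a two-scale ansatz. For a large integer $M$, let
\[
u_0(x)=\sum_i\rho_i(x)g_i(Mx,0).
\]
This function is odd. Let $v$ solve the linearization of \eqref{E:semi} at zero, with initial condition $u_0$. The symbol satisfies $P(k)=-\nu k^m+O(1+|k|^{m-1})$ and $\operatorname{Re}P\le C$. All estimates below are uniform over $\calE_m(R)$.

With $\tau=\nu M^mt$, we claim that for each fixed $k$ and $0\le t\le T$,
\begin{equation}\label{E:packet}
M^{-k}\partial^kv(x,t)=\sum_i\rho_i(x)(\partial_y^kg_i)(Mx,\tau)+O\big(M^{-1/2}e^{-\tau/2}+M^{-m-1}\big).
\end{equation}
By linearity, it suffices to treat the initial condition $\rho_i(x)e^{\mathrm iM\lambda x}$ with a fixed integer $\lambda\ne0$. Its contribution to the left-hand side is
\[
\sum_p\widehat\rho_i(p)\,\big(\mathrm i(\lambda+p/M)\big)^k\exp\Big(\tau\,\frac{P(M\lambda+p)}{\nu M^m}\Big)e^{\mathrm i(M\lambda+p)x}.
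\]
For $|p|\le\sqrt M$, we have $P(M\lambda+p)/(\nu M^m)=-\lambda^m+O(M^{-1/2})$. The two middle factors then equal $(\mathrm i\lambda)^ke^{-\lambda^m\tau}+O(M^{-1/2}e^{-\tau/2})$. The terms with $|p|>\sqrt M$ contribute $O(M^{-m-1})$ to either side, since $\widehat\rho_i$ decays rapidly. This proves \eqref{E:packet}.

The main term in \eqref{E:packet} is $O(e^{-\tau})$. The error is bounded, and its integral over $0\le\tau\le\nu M^mT$ is $O(M^{-1/2})$. Since the $\rho_i$ have disjoint supports,
\[
\nu M^{m-W_j-W_l}\langle F_j(v),F_l(v)\rangle=\sum_i\int_0^\infty\av\Big[\rho_i(x)^{d_j+d_l}\big(F_j(g_i)F_l(g_i)\big)(Mx,\tau)\Big]d\tau+o(1).
\]
By the Riemann--Lebesgue lemma and dominated convergence, the right-hand side tends to the inner product of $\Phi_j$ and $\Phi_l$. For the constant feature, \eqref{E:packet} gives $|\langle1,F_j(v)\rangle|\le CM^{W_j-m}$, while $\|F_j(v)\|\asymp M^{W_j-m/2}$. We can thus fix $M$ so that $\mu(v;\calD)<\varepsilon/2$ throughout $\calE_m(R)$, with the feature norms uniformly bounded below.

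\textbf{The final step} is to restore the nonlinear terms. Take a Sobolev index $s$ larger than $m$ plus the highest derivative order in $\calD$. The terms of $G$ of degree at least two map a ball of radius $O(\delta)$ in $H^s$ into a ball of radius $O(\delta^2)$ in the algebra $H^{s-m+1}$, with Lipschitz constant $O(\delta)$.

Since $|e^{tP(k)}|\le Ce^{-ck^mt}$ on $[0,T]$, the linear flow maps $H^{s-m+1}$ to $H^s$ with norm at most $Ct^{-(m-1)/m}$, which is integrable. For small $\delta$, Duhamel's formula is therefore a contraction on a ball of radius $O(\delta)$ in $C([0,T];H^s)$. It gives a solution $u=\delta v+O(\delta^2)$ in this space, which is smooth by parabolic regularity. Hence $\mu(u;\calD)=\mu(u/\delta;\calD)<\varepsilon$ for small $\delta$, uniformly over $\calE_m(R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:linear}, 1)]
Here $u=e^{a_0t}u_0(x+a_1t)$. By the Cauchy--Schwarz inequality in $t$, each pairwise coherence of $u$ is at most that of $u_0$ in $L^2(\TT)$.

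Repeat the first step above with $\tau=0$ and no time integration, using Lemma \ref{L:order} with $m=0$. By Leibniz's rule, \eqref{E:packet} holds at $t=0$ with error $O(1/M)$. As in the second step, the nonconstant features of $u_0$ then have arbitrarily small coherence. They are supported on a fraction at most $N\ell_0/\pi$ of the circle. Their coherence with $1$ is thus at most $(N\ell_0/\pi)^{1/2}$, and $\ell_0$ may be chosen small at the start. Finally, truncate the Fourier series of $u_0$.
\end{proof}

\section{Strong dissipation, dispersion and forced coherence}\label{sec:obstruct}

Section \ref{ssec:reverse} reduces the lower bounds for dissipative equations to one inequality. We prove that inequality for nonlinear equations in Section \ref{ssec:hardy}, and treat dispersive equations in Section \ref{ssec:disp}. Throughout, $\tu=u-\av u$.

\subsection{A reverse inequality forces coherence}\label{ssec:reverse}

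\begin{lemma}\label{L:reverse}
Suppose $\|\tu u_{xx}\|\le H\|u_x^2\|$, and $\max_t|\av u|\le\kappa\min_t|\av u|$ for some $\kappa\ge1$. Then
\[
\mu(u;\calD_2)\ge\frac1{\kappa(1+6H)} .
\]
\end{lemma}

\begin{proof}
We may assume that no feature vanishes. Put $\mu=\mu(u;\calD_2)$, $X=\|uu_{xx}\|$, $Y=\|\tu u_{xx}\|$ and $a=\min_t|\av u|$. By \eqref{E:ibp}, $\|u_x^2\|\le3\mu X$, so $Y\le3H\mu X$. The mean of $u$ does not change sign, so
\[
\mu X\|u_{xx}\|\ge|\langle uu_{xx},u_{xx}\rangle|\ge a\|u_{xx}\|^2-Y\|u_{xx}\| .
\]
Therefore $X\le\kappa a\|u_{xx}\|+Y\le\kappa(\mu X+2Y)\le\kappa(1+6H)\mu X$.
\end{proof}

\subsection{Parabolic equations of order six or more}\label{ssec:hardy}

We bound $u_{xx}$ by the values of $u_x$ at earlier times, and $\tu$ by integrating the equation over later times. The threshold comes from the convergence of the integral in Hardy's inequality.

\begin{proof}[Proof of Theorem \ref{T:semi}, 2)]
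Put $v=u_x$, $f(t)=|v(t)|_4$ and $\varphi(t)=\sum_{j<m}|\partial^jv(t)|_4$. Extend $f$ by zero beyond $T$, and let $Q=\|f\|_{L^4(0,T)}$, so that $Q^2=\|u_x^2\|$. Differentiating \eqref{E:semi} gives
\[
v_t=-\nu(-\partial^2)^{m/2}v+\sum_{j<m}b_j(x,t)\partial^jv,\qquad|b_j|\le C .
\]
The kernel of the leading semigroup is the periodization of a Schwartz function rescaled to width $(\nu t)^{1/m}$. Its $j$th derivative has $L^1$ norm at most $Ct^{-j/m}$. For $0\le s<t\le T$ and $j<m$, Duhamel's formula gives
\begin{equation}\label{E:duhamel}
|\partial^jv(t)|_4\le C(t-s)^{-j/m}f(s)+C\int_s^t(t-\tau)^{-j/m}\varphi(\tau)\,d\tau .
\end{equation}

We use the singular Gronwall inequality \cite{Henry}: if $0\le\alpha<1$ and a bounded $y\ge0$ satisfies $y(t)\le at^{-\alpha}+b\int_0^t(t-\tau)^{-\alpha}y(\tau)\,d\tau$ on $(0,T]$, then $y(t)\le C(\alpha,b,T)\,at^{-\alpha}$. Summing \eqref{E:duhamel} over $j$, we obtain $\varphi(t)\le C(t-s)^{1/m-1}f(s)$. Substituting this back into \eqref{E:duhamel} gives $|\partial^jv(t)|_4\le C(t-s)^{-j/m}f(s)$. In particular,
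\begin{equation}\label{E:smooth}
f(T)\le CQ,\qquad|u_{xx}(t)|_4\le Ct^{-1/m}f(t/2),\qquad\varphi(t)\le Ct^{1/m-1}f(t/2).
\end{equation}

By \eqref{E:semi} and Poincar\'e's inequality, $|u_t-G(\av u,0,\dots,0)|_4\le C\varphi$. Subtracting the mean gives $|\tu_t|_4\le C\varphi$. Also $|\tu(T)|_4\le Cf(T)$. Integrating from $t$ to $T$ and using \eqref{E:smooth}, we get
\[
t^{-1/m}|\tu(t)|_4\le CQt^{-1/m}+C\int_1^\infty z^{1/m-1}f(zt/2)\,dz .
\]
By Minkowski's inequality, the right-hand side has $L^4(0,T)$ norm at most
\[
CQ\Big(\int_0^Tt^{-4/m}dt\Big)^{1/4}+CQ\int_1^\infty z^{1/m-5/4}\,dz .
\]
Both integrals are finite because $m>4$. H\"older's inequality and \eqref{E:smooth} now give
\[
\|\tu u_{xx}\|\le\big\|t^{-1/m}|\tu|_4\big\|_{L^4(0,T)}\,\big\|t^{1/m}|u_{xx}|_4\big\|_{L^4(0,T)}\le CQ^2=C\|u_x^2\| .
\]
Lemma \ref{L:reverse} with $\kappa=1$ finishes the proof.
\end{proof}

The lower bounds in Theorem \ref{T:linear}, 2)--4) need a version of this estimate that tracks the bandwidth and allows any dispersion. It is proved in Appendix \ref{A:bilinear}.

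\subsection{Dispersive equations}\label{ssec:disp}

Here the obstruction is the periodic $L^4$ estimate of Zygmund \cite{Zyg74} and Bourgain \cite{Bourgain}. We repeat the counting argument to obtain the constant in \eqref{E:airy}. We use the inequality of Montgomery and Vaughan \cite{MV}: if real numbers $\tau_j$ are separated by at least $\delta$, then for any interval $I$,
\begin{equation}\label{E:MV}
\int_I\Big|\sum_jb_je^{\mathrm i\tau_jt}\Big|^2dt\le\Big(|I|+\frac{2\pi}\delta\Big)\sum_j|b_j|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:linear}, 5)]
The factor $e^{a_0t}$ only changes constants, so let $a_0=0$. Let $c_j$ be the Fourier coefficients of the initial condition $u_0\neq0$, and put $\Omega_k(j)=\omega(j)+\omega(k-j)$. Then
\[
\|u^2\|^2=T|u_0|_2^4+\sum_{k\ne0}\int_0^T\Big|\sum_jc_jc_{k-j}e^{\mathrm i\Omega_k(j)t}\Big|^2dt .
\]
For $k\ne0$, the polynomial $\Omega_k$ has degree $n-1$, and its leading coefficient has modulus $n|a_nk|\ge n|a_n|$. If $|\Omega_k(j)-\tau|\le1$, then $j$ lies within $(n|a_n|)^{-1/(n-1)}$ of a complex root of $\Omega_k-\tau$. So the number of such integers $j$ is bounded independently of $k$ and $\tau$.

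The values $\Omega_k(j)$ thus split into boundedly many $1$-separated families, and \eqref{E:MV} gives
\begin{equation}\label{E:L4}
\|u^2\|^2\le C_0T|u_0|_2^4 .
\end{equation}
Since $\langle1,u^2\rangle=T|u_0|_2^2$ and $\|1\|=\sqrt T$, the coherence of $1$ and $u^2$ is at least $C_0^{-1/2}$.

For $n=3$, we have $\Omega_k(j)=a_1k-a_3k^3/4-3a_3k(j-k/2)^2$. Its values coincide only for $j$ and $k-j$, and distinct values are at least $6|a_3|$ apart. Grouping these pairs in \eqref{E:MV} gives $C_0=1+2\big(1+\pi/(3|a_3|T)\big)$, which proves \eqref{E:airy}.
\end{proof}

The obstruction persists for the KdV equation $u_t=a_3u_{xxx}+auu_x$ when $|u_x|\le R$. Indeed, $|u(t)|_2$ is conserved, so $|uu_x|_2\le R|u_0|_2$. Duhamel's formula, Minkowski's inequality and \eqref{E:L4} give $\|u^2\|^{1/2}\le(C_0T)^{1/4}(1+|a|RT)|u_0|_2$. Hence
\[
\mu(u;\calD_2)\ge C_0^{-1/2}(1+|a|RT)^{-2}.
\]

\section{Concluding remarks}\label{sec:conclude}

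We determined which linear equations on the circle have solutions with arbitrarily incoherent quadratic features, and found the same threshold at order four for semilinear parabolic equations. Up to this threshold, one designed trajectory gives exact support recovery by Lasso for any monomial dictionary spanning the equation. Beyond it, and for purely dispersive equations, some pair of the ten IDENT features stays correlated.

These results have limits. The constructed data have widely separated scales, so Corollary \ref{C:lasso} may require very fine grids and very small noise. The lower bounds restrict guarantees based on mutual coherence, and do not say that Lasso itself fails. The nonlinear lower bounds assume bounds on the solution. We have not determined the best exponent at order two or the best constant at order six.

\appendix

\section{A bilinear estimate for linear equations}\label{A:bilinear}

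For $\lambda=1,2,4,\dots$, let $\Pi_\lambda$ be the Fourier projection onto $\lambda\le|k|<2\lambda$. We use two classical results \cite[Chapter XV]{ZygBook}. By the Littlewood--Paley theorem, $|f|_4^2\le C\sum_\lambda|\Pi_\lambda f|_4^2$ when $\av f=0$. By the Marcinkiewicz theorem, a Fourier multiplier that is bounded by $B$ and has variation at most $B$ on each dyadic block has norm at most $CB$ on $L^4(\TT)$.

\begin{proposition}\label{P:bilinear}
Let $m\ge2$, and let $u$ solve \eqref{E:linear} with an initial condition $u_0$ of degree at most $K$. Then
\[
\|\tu u_{xx}\|^2\le C\,\Gamma\,\|u_x^2\|^2,\qquad\Gamma=\sum_{0\le i\le\log_2K}2^{i(2-m/2)},
\]
where $C$ depends only on the equation and $T$.
\end{proposition}

\begin{proof}
By parity, $n\ne m$. Let $p=4$ if $n<m$ and $p=2$ if $n>m$, and put $E_\lambda=|\Pi_\lambda u_0|_p^2$. With sums over dyadic $\kappa,\lambda\le K$, we show that
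\begin{align}
\sum_\lambda\lambda^{4-m}E_\lambda^2&\le C\|u_x^2\|^2,\label{E:lower}\\
\|\tu u_{xx}\|^2&\le C\|u_x^2\|^2+C\sum_{\kappa\le\lambda}\lambda^{4-m}E_\kappa E_\lambda.\label{E:upper}
\end{align}
These imply the proposition. Indeed, with $y_\lambda=\lambda^{2-m/2}E_\lambda$, the last sum is $\sum_{\kappa\le\lambda}(\lambda/\kappa)^{2-m/2}y_\kappa y_\lambda$. By the Cauchy--Schwarz inequality for each value of $\lambda/\kappa$, it is at most $\Gamma\sum_\lambda y_\lambda^2$.

\emph{Proof of \eqref{E:lower}.} For $t\le T\lambda^{-m}$, the multiplier $e^{-tP(k)}/(\mathrm ik)$, restricted to $\lambda\le|k|<2\lambda$, is bounded by $C/\lambda$. If $n<m$, its variation is also at most $C/\lambda$, because $|P'(k)|\le C\lambda^{m-1}$ there. So in both cases
\[
\lambda^4E_\lambda^2\le C|u_x(t)|_p^4\le C|u_x(t)|_4^4 .
\]
Integrate over the disjoint intervals $T(2\lambda)^{-m}<t\le T\lambda^{-m}$, and sum over $\lambda$.

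\emph{Proof of \eqref{E:upper} for $n<m$.} For $j=0,2$ and $t\le T$, the multiplier $(\mathrm ik)^je^{tP(k)}$ on the same block has size and variation at most $C\lambda^je^{-c\lambda^mt}$. Hence
\[
|\tu(t)|_4^2\le C\sum_\kappa e^{-c\kappa^mt}E_\kappa,\qquad|u_{xx}(t)|_4^2\le C\sum_\lambda\lambda^4e^{-c\lambda^mt}E_\lambda .
\]
H\"older's inequality and integration in $t$ give $\|\tu u_{xx}\|^2\le C\sum_{\kappa,\lambda}\max(\kappa,\lambda)^{4-m}E_\kappa E_\lambda$, which implies \eqref{E:upper}.

\emph{Proof of \eqref{E:upper} for $n>m$.} Let $v_j(t)$ be the Fourier coefficients of $u_x$. Then
\[
\tu u_{xx}=\sum_{j,l\ne0}\frac lj\,v_jv_l\,e^{\mathrm i(j+l)x}.
\]
Fix a large $B$, and a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,B]$ and to $0$ on $[2B,\infty)$. Split the sum as $S_1+S_2$ by inserting $\chi(|l/j|)$ and $1-\chi(|l/j|)$.

For $S_1$, we separate variables in the manner of Coifman and Meyer \cite{CM}. The function $z\mapsto e^z\chi(e^z)$ is a Schwartz function. So, for another Schwartz function $\psi$,
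\[
\frac lj\,\chi(|l/j|)=\int_{\mathbb R}\psi(\xi)\,\sgn(l)|l|^{\mathrm i\xi}\,\sgn(j)|j|^{-\mathrm i\xi}\,d\xi .
\]
The multiplier $\sgn(k)|k|^{\mathrm i\xi}$ has norm at most $C(1+|\xi|)$ on $L^4$. Thus $|S_1|_2\le C|u_x|_4^2$ at each time, and $\|S_1\|\le C\|u_x^2\|$.

For $S_2$, let $c_j$ and $\Omega_k$ be defined as in Section \ref{ssec:disp}. The $k$th Fourier coefficient of $S_2$ is
\[
\sum_jb_je^{-\zeta_jt}e^{\mathrm i\Omega_k(j)t},\qquad|b_j|\le l^2|c_jc_l|,\qquad\zeta_j=\gamma(j)+\gamma(l),
\]
where $l=k-j$ and the sum is over $1\le|j|\le|l|/B$. For these terms, $|k|\asymp|l|$, $|k|\ge B/2$ and $|j|\le2|k|/B$. If $B$ is large enough, then for all real $|y|\le2|k|/B$,
\[
|\Omega_k'(y)|=|\omega'(y)-\omega'(k-y)|\ge c|k|^{n-1}\ge cH,\qquad H:=|k|^m .
\]
So the values $\Omega_k(j)$ are $cH$-separated. Also $cH-C\le\zeta_j\le CH$.

For $i=0,1,\dots$ and $t\in I_i=[i/H,(i+1)/H]\cap[0,T]$, write
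\[
e^{-\zeta_jt}=e^{-\zeta_ji/H}-\int_{i/H}^t\zeta_je^{-\zeta_js}\,ds .
\]
For $s\in I_i$ we have $e^{-\zeta_js}\le Ce^{-ci}$. By Minkowski's inequality and \eqref{E:MV}, the $k$th coefficient has $L^2(I_i)$ norm at most $CH^{-1/2}e^{-ci}(\sum_j|b_j|^2)^{1/2}$. Squaring and summing over $i$ and $k$ gives
\[
\|S_2\|^2\le C\sum_{1\le|j|\le|l|}|l|^{4-m}|c_j|^2|c_l|^2\le C\sum_{\kappa\le\lambda}\lambda^{4-m}E_\kappa E_\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{T:linear}, 2)--4)]
We have $\av u(t)=e^{a_0t}\av u_0$. Proposition \ref{P:bilinear} and Lemma \ref{L:reverse} with $\kappa=e^{|a_0|T}$ give $\mu_K\ge c\,\Gamma^{-1/2}$. Now $\Gamma\le2K$ for $m=2$, $\Gamma\le1+\log_2K$ for $m=4$, and $\Gamma\le2$ for $m\ge6$. In the last case, the bound extends to all smooth solutions by truncating their Fourier series.
\end{proof}

\end{document}
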